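# Short Proofs for Vertex Connectivity and Constant-Rank Hypergraph Sparsification in Dynamic Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guha, McGregor, and Tench (PODS 2015) showed that linear sketches can estimate the vertex connectivity of a graph given by a stream of edge insertions and deletions. Assadi and Shah (SOSA 2023) strengthened the estimate to an exact test. We give a short proof of the stronger statement: a sketch of size $O(kn\operatorname{polylog} n)$ yields a subgraph that, with high probability, has the same connected components as the input after every deletion of at most $k$ vertices. Given the standard spanning forest sketch, the proof consists of two terms of inclusion–exclusion and a union bound. It uses no disjoint paths and no concentration inequality.

We also give an elementary proof of the other headline theorem of Guha et al., that unweighted hypergraphs of constant rank have cut sparsifier sketches of size $O(\epsilon^{-2}n\operatorname{polylog} n)$. In both proofs we take a union bound over short descriptions of cuts, and not over the cuts themselves.

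## 1 Introduction

A dynamic graph stream presents a graph on $n$ vertices as a sequence of edge insertions and deletions. An algorithm reads the sequence once and has too little memory to keep the graph. Ahn, Guha, and McGregor [2] showed that a spanning forest can nevertheless be recovered from $O(n\operatorname{polylog} n)$ random linear measurements. Many later algorithms apply their sketch to several random subgraphs and return the union of the forests.

Such algorithms are easy to state. The work is in proving that the union behaves correctly on all of the exponentially many cuts. In this paper we do that work for two problems, using the fact that many different cuts impose the same requirement on the algorithm.

### 1.1 Our Contributions and Related Work

We reprove the vertex connectivity and hypergraph sparsification theorems of Guha, McGregor, and Tench [8]. The bounds are known, and our contribution is the proofs. The only result we import is $\ell_0$-sampling [9]. We do not revisit the lower bounds or the graph reconstruction theorem of [8], and we do not use them.

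**Vertex Connectivity.** We take the main theorem of [8] to be its Theorem 8: for $0<\epsilon\le 1$, a sketch of size $O(\epsilon^{-1}kn\operatorname{polylog} n)$ distinguishes vertex connectivity at least $(1+\epsilon)k$ from vertex connectivity at most $k$. The algorithm takes spanning forests of random induced subgraphs. Similar vertex sampling had been used for network design [4] and fault-tolerant spanners [5]. Assadi and Shah [3] proved that essentially the same algorithm solves the exact problem in $O(kn\operatorname{polylog} n)$ space. Theirs is the closest work to ours and the simplest earlier proof we know of.

Both analyses follow vertex-disjoint paths through the sampling. Each path is divided into a first edge, an interior, and a last edge. Three failure events are then bounded, after Chernoff bounds have been used to control the number of samples that avoid the separator and the number of those that contain a given endpoint. Assadi and Shah apply this to pairs joined by at least $2k$ disjoint paths. For the remaining edges they pass from few disjoint paths to a small separator, and show that the edge is a bridge in some sample.

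In Section 3 we prove the exact result by considering only the edges between the two sides of a candidate separator. One estimate shows that $f\le k$ such edges are all missed with probability $n^{-\Omega(f)}$. If there are at least $k$ of them, this pays for a union bound over separators. If there are fewer, it pays for a union bound over the edge sets themselves, and one separator per edge set suffices. The division into two cases is inspired by [3], but here the same estimate handles both.

We sample by coloring the vertices and keeping the monochromatic edges, as Pagh and Tsourakakis [16] did for triangle counting. This makes the space bound deterministic. Our analysis applies equally to the original sampling scheme (Remark 7).

**Hypergraph Sparsification.** Theorem 20 of [8] gives a sparsifier sketch of size $O(\epsilon^{-2}n\operatorname{polylog} n)$ for hypergraphs of constant rank. Its proof reconstructs all hyperedges of low strength, which requires a careful reuse of one sketch, and then applies the cut counting theorem of Kogan and Krauthgamer [13]. Khanna, Putterman, and Sudan [11] later obtained nearly optimal sketches for unbounded rank, a setting we do not treat.

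In Section 4 we remove a few spanning graphs, sample half of what remains, and repeat. This scheme is due to Koutis and Xu [14], who removed spanners. Abraham et al. [1] used it with forests for graphs, and their analysis rests on the cut projection theorem of Fung et al. [7]. Guha et al. point to bounding cut projections as the obstacle to using [7] for hypergraphs [8, footnote 4]. We prove the special case that the scheme needs in one paragraph, for hypergraphs directly.

The idea of describing a cut by where it meets one tree of a packing is Karger's [10]. Successive spanning forests go back to Nagamochi and Ibaraki [15], and disjoint spanning sets also appear in code sparsification [12].

## 2 Models and Preliminaries

**Graphs and Hypergraphs.** Inputs are undirected and unweighted, and have a vertex set $V$ of size $n\ge2$. Hyperedges have between $2$ and $r$ vertices, where the *rank* $r$ is a constant, so there are at most $n^r$ possible hyperedges.

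A hyperedge *crosses* $S\subseteq V$ if it meets both $S$ and $V\setminus S$. We write $\delta_G(S)$ for the set of hyperedges of $G$ that cross $S$. A subgraph $T$ of $G$ on the same vertex set is a *spanning graph* if $\delta_T(S)=\emptyset$ implies $\delta_G(S)=\emptyset$ for every $S$. Equivalently, $T$ and $G$ have the same components.

The vertex connectivity $\kappa(G)$ is the least number of vertices whose deletion leaves a disconnected graph or a single vertex.

**Linear Sketches.** The input is fixed independently of the algorithm's random choices. We fix an arbitrary constant $c\ge1$, and *with high probability* means with probability $1-O(n^{-c})$.

**Definition 1.** *A* sketch *of size $s$ is a random, non-adaptive list of $s$ linear forms in the incidence vector of the input, with integer coefficients of magnitude $\operatorname{poly}(n)$. It is* vertex-based *if each form involves only hyperedges containing one particular vertex.*

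A sketch is maintained in a dynamic stream by adding or subtracting coefficients at each update. Our sketches have random seeds that fit within the stated size bounds, so those bounds also hold for streaming space measured in bits.

We use the following standard primitive, due to Ahn et al. [2] for graphs and extended to hypergraphs in [8]. Appendix A recalls its proof.

**Theorem 2** (Spanning Graph Sketches)**.** *For constant rank, there is a vertex-based sketch of size $O(n\operatorname{polylog} n)$ from which a spanning graph with at most $n-1$ hyperedges can be computed in polynomial time. The failure probability can be made any inverse polynomial in $n$, and hyperedges may have multiplicities up to $\operatorname{poly}(n)$.*

## 3 Vertex Connectivity

Let $G=(V,E)$ be a graph, let $1\le k\le n$, and set $R=\lceil 8(c+3)k\ln n\rceil$.

**Algorithm.**

1. For $i=1,\dots,R$, color every vertex independently and uniformly with one of $2k$ colors. Let $G_i$ consist of the edges of $G$ whose endpoints get the same color.
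2. Let $T_i$ be any spanning forest of $G_i$, and return $H=T_1\cup\dots\cup T_R$.

### 3.1 Warm-Up: A Single Separation

A *separation* is a partition $(A,S,B)$ of $V$ with $|S|\le k$, where empty parts are allowed. Let $E(A,B)$ denote the set of edges of $G$ between $A$ and $B$.

For a vertex set $S$ and a set $F$ of edges of $G\setminus S$, say that $(S,F)$ is *caught* if, in some coloring, both endpoints of some edge of $F$ get the same color and this color does not appear on $S$.

**Lemma 3.** *If $(A,S,B)$ is a separation, $F\subseteq E(A,B)$, and $(S,F)$ is caught, then $H$ contains an edge of $E(A,B)$.*

*Proof.* Suppose the $i$th coloring catches the edge $\{u,v\}\in F$. Then $T_i$ contains a path from $u$ to $v$. All vertices of this path have the color of $u$, so the path avoids $S$. It has one end in $A$ and the other in $B$, so it uses an edge of $E(A,B)$. □

**Lemma 4.** *Fix a set $S$ of at most $k$ vertices and a set $F$ of $f\le k$ edges of $G\setminus S$. The probability that $(S,F)$ is not caught is at most $n^{-(c+3)f}$.*

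*Proof.* Consider one coloring and fix the colors on $S$. At least $k$ colors are unused on $S$, so each edge of $F$ is monochromatic in an unused color with probability at least $k/(2k)^2$. Two distinct edges are both monochromatic with probability $1/(2k)^2$, whether or not they share a vertex. By inclusion–exclusion, the coloring catches some edge of $F$ with probability at least
$$\frac{f}{4k}-\binom f2\frac1{4k^2}\ \ge\ \frac{f}{8k}.$$
Hence all $R$ colorings fail with probability at most $e^{-Rf/(8k)}\le n^{-(c+3)f}$. □

### 3.2 All Separations at Once

**Theorem 5.** *With probability at least $1-2n^{-c}$, the graphs $H\setminus S$ and $G\setminus S$ have the same components for every set $S$ of at most $k$ vertices.*

*Proof.* Before choosing the colors, make a list of pairs as follows.

1. List every pair $(S,F)$ in which $|S|\le k$ and $F$ is a set of exactly $k$ edges of $G\setminus S$.
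2. For every nonempty set $F$ of fewer than $k$ edges that equals $E(A,B)$ for some separation, choose *one* such separation $(A_F,S_F,B_F)$ and list $(S_F,F)$.

There are at most $(n+1)^k(n^2/2)^k\le n^{3k}$ pairs of the first kind. For each $f<k$ there are at most $n^{2f}$ pairs of the second kind with $|F|=f$. By Lemma 4, some listed pair is not caught with probability at most
$$\sum_{f=1}^k n^{3f}\cdot n^{-(c+3)f}\le 2n^{-c}.$$

Suppose that all listed pairs are caught, and let $(A,S,B)$ be any separation for which $F=E(A,B)$ is nonempty. We claim that $H$ contains an edge of $F$. If $|F|\ge k$, apply Lemma 3 to $(A,S,B)$ and any $k$ edges of $F$. If $|F|<k$, apply Lemma 3 to $(A_F,S_F,B_F)$, which gives an edge of $H$ in $E(A_F,B_F)=F$.

Finally, let $|S|\le k$, let $A$ be a component of $H\setminus S$, and let $B=V\setminus(A\cup S)$. Since $H$ has no edge between $A$ and $B$, the claim shows that $G$ has none either. As $H\subseteq G$, it follows that $A$ is a component of $G\setminus S$. □

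To implement the algorithm, we store the colorings and apply an independent copy of the sketch in Theorem 2 to each $G_i$. A sketch of $G_i$ is a sketch of $G$ in which the non-monochromatic pairs have coefficient zero, and it remains vertex-based. The total size is $R\cdot O(n\operatorname{polylog} n)$, and all $R$ forests are recovered with high probability. Theorem 5 does not depend on which forests are returned, so we obtain the main result.

**Theorem 6.** *For $1\le k\le n$, there is a vertex-based sketch of size $O(kn\operatorname{polylog} n)$ from which we can compute in polynomial time a subgraph $H$ of $G$ with $O(kn\log n)$ edges. With high probability, $H\setminus S$ and $G\setminus S$ have the same components for all $S$ with $|S|\le k$, and hence*
$$\min(\kappa(H),k+1)=\min(\kappa(G),k+1).$$

Running any vertex connectivity algorithm on $H$ therefore decides exactly whether $\kappa(G)\le k$. This implies Theorem 8 of [8] for every $0<\epsilon\le1$, without the factor $\epsilon^{-1}$. It also gives their Theorem 4, for all query sets simultaneously, and the $O(kn\operatorname{polylog} n)$ upper bound of [3].

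**Remark 7** (The original sampling scheme)**.** In [3, 8], $G_i$ is induced by a set $V_i$ that contains each vertex independently with probability $1/k$, where $k\ge2$. Say that $(S,F)$ is caught if some $V_i$ avoids $S$ and contains both ends of an edge of $F$. One sample achieves this with probability at least
$$\Big(1-\frac1k\Big)^k\left(\frac f{k^2}-\binom f2\frac1{k^3}\right)\ge\frac f{8k^2}.$$
So Lemmas 3 and 4, and with them Theorem 5, hold for that algorithm with $R=\lceil 8(c+3)k^2\ln n\rceil$.

**Remark 8** (Hypergraphs)**.** Theorem 6 also determines vertex connectivity up to $k$, and answers deletion queries, for hypergraphs of constant rank. Here deleting a vertex means removing it from the hyperedges that contain it. Replace every hyperedge by a clique. This is a linear map that keeps sketches vertex-based, and it preserves the components after any vertex deletion. It creates edge multiplicities of at most $n^r$, which Theorem 2 allows.

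## 4 Hypergraph Sparsification

**Definition 9.** *A weighted subgraph of $G$ is an* $\epsilon$-sparsifier *if, for every $S\subseteq V$, its hyperedges crossing $S$ have total weight $(1\pm\epsilon)|\delta_G(S)|$.*

A *$K$-bundle* of a hypergraph $J$ is a union $B=F_1\cup\dots\cup F_K$, where $F_j$ is a spanning graph of $J\setminus(F_1\cup\dots\cup F_{j-1})$ with at most $n-1$ hyperedges. For $0<\epsilon\le1$, set
$$\ell=\lceil (r+c)\log_2 n\rceil,\qquad \eta=\frac{\epsilon}{2\ell},\qquad t=\left\lceil\log_2\big((2n)^r n^{c+1}\big)\right\rceil,\qquad K=\lceil t/\eta^2\rceil .$$

**Algorithm.**

1. Let $G_0=G$, and form $G_{i+1}$ by keeping each hyperedge of $G_i$ with probability $1/2$. The coins are $2nt$-wise independent within a level, and different levels are independent.
2. For $i=0,\dots,\ell-1$, let $B_i$ be a $K$-bundle of $H_i=G_i\setminus(B_0\cup\dots\cup B_{i-1})$.
3. Return $\bigcup_{i<\ell}2^i\cdot B_i$, where $2^i\cdot B_i$ denotes $B_i$ with weight $2^i$ on each hyperedge.

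**Analysis.** Fix a hypergraph $J$ and a $K$-bundle $B=F_1\cup\dots\cup F_K$ of $J$. For $S\subseteq V$ define
$$X(S)=\delta_J(S)\setminus B\qquad\text{and}\qquad a(S)=\min_j|\delta_{F_j}(S)| .$$
Every $F_j$ is a spanning graph of a hypergraph containing $J\setminus B$. Therefore, for every $j$ and every $D\subseteq V$,
$$\delta_{F_j}(D)=\emptyset\quad\Longrightarrow\quad X(D)=\emptyset. \tag{1}$$

**Lemma 10.** *For each $a\ge1$, the sets $S$ with $a(S)=a$ give at most $(2n)^{ra}$ distinct sets $X(S)$.*

*Proof.* Given $S$, choose $j$ with $|\delta_{F_j}(S)|=a$, and record the pairs $(e,e\cap S)$ for $e\in\delta_{F_j}(S)$. Each such pair can be written as $r$ vertices, with repetition allowed, each marked as inside or outside $S$. So there are at most $(2n)^{ra}$ records, and it suffices to show that the record determines $X(S)$.

Suppose $S$ and $S'$ have the same record. They use the same $j$, because $F_1,\dots,F_K$ are disjoint. Let $D=S\triangle S'$. A recorded hyperedge is disjoint from $D$. Any other hyperedge of $F_j$ crosses neither $S$ nor $S'$, and so does not cross $D$. By (1), no hyperedge of $J\setminus B$ crosses $D$. On each of these hyperedges, $S'$ thus agrees either with $S$ or with its complement. Hence $X(S)=X(S')$. □

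**Lemma 11.** *Form $J'$ by keeping each hyperedge of $J\setminus B$ with probability $1/2$, using $2nt$-wise independent coins. With probability at least $1-2n^{-(c+1)}$, the weighted hypergraph $B\cup 2\cdot J'$ is an $\eta$-sparsifier of $J$.*

*Proof.* Let $\sigma_e=1$ if $e$ is kept and $\sigma_e=-1$ otherwise, and write $Z_X=\sum_{e\in X}\sigma_e$. The error on the cut $S$ is $Z_{X(S)}$. It is zero if $X(S)=\emptyset$, so by (1) we may assume $1\le a(S)\le n-1$.

With $a=a(S)$ and $X=X(S)$, the disjointness of the $F_j$ gives $|\delta_J(S)|\ge Ka+|X|\ge\sqrt{4Ka|X|}$. It therefore suffices that
$$Z_X^2\le4\eta^2Ka|X| \tag{2}$$
holds for every pair $(a,X)$ that arises with $X$ nonempty.

Fix such a pair and expand $Z_X^{2at}$. A term has nonzero expectation only if its $2at$ factors can be matched into equal pairs. There are at most $(2at)^{at}$ matchings, so $\mathbb E[Z_X^{2at}]\le(2at|X|)^{at}$. By Markov's inequality, (2) fails with probability at most
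$$\left(\frac{2at|X|}{4\eta^2Ka|X|}\right)^{at}\le2^{-at}.$$
By Lemma 10, the total failure probability is at most $\sum_{a\ge1}\big((2n)^r2^{-t}\big)^a\le2n^{-(c+1)}$. □

**Theorem 12.** *For $0<\epsilon\le1$ and unweighted hypergraphs of constant rank, there is a vertex-based sketch of size $O(\epsilon^{-2}n\operatorname{polylog} n)$ from which an $\epsilon$-sparsifier can be computed in polynomial time with high probability.*

*Proof.* If $\epsilon<n^{-r}$, we can afford to store the whole incidence vector. So assume otherwise, in which case $K\le\operatorname{poly}(n)$.

For $0\le i<\ell$ and $1\le j\le K$, maintain $\mathcal A^{i,j}(G_i)$, where the $\mathcal A^{i,j}$ are independent sketches from Theorem 2. Their total size is $\ell K\cdot O(n\operatorname{polylog} n)$, as required. The coins of a level can be stored in $O(nt\log n)$ bits, as a random polynomial of degree less than $2nt$ over a field of characteristic two and size $\Theta(n^r)$.

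Decode the sketches in lexicographic order. If $Y$ is the set of hyperedges recovered so far, the next spanning graph is obtained from
$$\mathcal A^{i,j}(G_i\setminus Y)=\mathcal A^{i,j}(G_i)-\mathcal A^{i,j}(Y\cap G_i),$$
where $Y\cap G_i$ is known from the coins. The hypergraph $G_i\setminus Y$ is independent of $\mathcal A^{i,j}$, so all $\ell K$ decodings succeed with high probability.

Both $H_i$ and $B_i$ are independent of the coins that produce $G_{i+1}$, and $H_{i+1}$ is the part of $H_i\setminus B_i$ that those coins keep. By Lemma 11, with high probability $B_i\cup2\cdot H_{i+1}$ is an $\eta$-sparsifier of $H_i$ for every $i<\ell$. Define
$$W_i=2^i\cdot H_i\ \cup\ \bigcup_{j<i}2^j\cdot B_j .$$
Then $W_0=G$, and every cut of $W_{i+1}$ has weight within a factor $1\pm\eta$ of its weight in $W_i$.

The hypergraph $H_\ell\subseteq G_\ell$ is empty except with probability $n^r2^{-\ell}\le n^{-c}$, and when it is empty the output is $W_\ell$. Finally, $(1+\eta)^\ell\le e^{\epsilon/2}\le1+\epsilon$ and $(1-\eta)^\ell\ge1-\epsilon$. □

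## A Spanning Graph Sketches

The argument below is that of Ahn et al. [2], with the hyperedge encoding of Guha et al. [8]. It relies on $\ell_0$-sampling [6, 9], in the following form.

**Theorem 13** (Jowhari et al. [9])**.** *For every constant $b$, there is a random integer matrix $M$ with $N$ columns, $\operatorname{polylog} N$ rows, entries of magnitude $\operatorname{poly}(N)$, and a seed of $\operatorname{polylog} N$ bits, that has the following property. For each fixed $x\in\mathbb Z^N$ with entries of magnitude $\operatorname{poly}(N)$, with probability at least $1-N^{-b}$ a polynomial-time procedure given $Mx$ returns the index of a nonzero entry of $x$ or correctly reports that $x=0$.*

*Proof of Theorem 2.* Order the vertices, and let $m_e$ be the multiplicity of $e$ in $G$. For each vertex $v$, define a vector $x^v$ indexed by the possible hyperedges and padded to length $N=n^r$:
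$$x^v_e=\begin{cases}(|e|-1)\,m_e&\text{if } v=\min e,\\ -m_e&\text{if } v\in e \text{ and } v\ne\min e,\\ 0&\text{if } v\notin e.\end{cases}$$
Coordinate $e$ of $\sum_{v\in S}x^v$ equals $m_e|e\setminus S|$ if $\min e\in S$, and $-m_e|e\cap S|$ otherwise. So the support of this sum is $\delta_G(S)$.

The sketch stores $M_jx^v$ for every $v$ and for $j=1,\dots,\lceil\log_2n\rceil$, where the $M_j$ are independent matrices from Theorem 13. It is vertex-based and has size $O(n\operatorname{polylog} n)$.

To decode, start from the subgraph $T$ with no hyperedges. In round $j$, for each current component $C$ of $T$, use $\sum_{v\in C}M_jx^v$ to find a hyperedge of $\delta_G(C)$ if one exists. Add these hyperedges to $T$ one at a time, skipping any that no longer joins different components. At most $n-1$ hyperedges are ever added. The components at the start of round $j$ are independent of $M_j$, so all $O(n\log n)$ queries succeed except with probability $O(n^{1-rb}\log n)$.

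Call a component $C$ *active* if $\delta_G(C)\neq\emptyset$. In each round every active component merges with another active component, so their number at least halves. After the last round at most one is left. A single active component is impossible, since a hyperedge leaving it would make another one active. Hence $T$ and $G$ have the same components. □
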